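\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent{\bf Proof:~~}}{\hspace*{\fill}$\Box$\smallskip}
\newcommand{\ALG}{\mathit{ALG}}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}

\title{On the Greedy Algorithm for Combinatorial Auctions\\ with Few Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dobzinski and Mor showed that, for vertex cover valuations, a uniformly random order of the $m$ items improves the ratio of the greedy algorithm from $2$ to $\frac74$. We ask what can be achieved for these valuations with a short list of orders, fixed before the valuations are known. To beat $2$ by a constant, $(1+\Omega(1))\log_2\log_2 m$ orders are necessary and sufficient, and $O(\epsilon^{-2}\log\log m)$ orders already give $\frac74+\epsilon$. Our main result is that progress then almost stops: for every list of $o(\log m)$ orders there is an instance with three bidders on which all of them have ratio at least $\frac{26}{15}-o(1)=\frac74-\frac1{60}-o(1)$. The range $o(\log m)$ is best possible, since $O(\epsilon^{-2}\log m)$ orders give $\frac{12}7+\epsilon$.
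\end{abstract}

\section{Introduction}

A combinatorial auction divides a set $M$ of $m$ items among $n$ bidders. Bidder $i$ values a bundle $S$ at $v_i(S)$, and we look for disjoint bundles of maximum welfare $\sum_i v_i(S_i)$. The greedy algorithm takes the items in some order and gives each one to a bidder whose value it raises the most. For monotone submodular valuations, Lehmann, Lehmann and Nisan \cite{LLN} proved that this is a $2$-approximation in every order.

Dobzinski and Mor \cite{DM} considered \emph{vertex cover valuations}, where each bidder has a graph on the items and values a bundle by the number of edges that it touches. They proved that with a uniformly random order the ratio lies between $\frac{240}{177}\approx1.356$ and $\frac74$. For general submodular valuations, a random order obtains at least a $0.5052$ fraction of the optimum \cite{KMZ}, later improved to $0.5096$ \cite{BFFG}.

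Thus one order gives $2$, and all $m!$ orders give $\frac74$ on average. This note studies how far the number of orders can be reduced. Fix a list of at most $K$ orders that depends only on $m$, run the greedy algorithm in each of them, and keep the best allocation. Let $R(m,K)$ be the best ratio that such a list guarantees on vertex cover valuations. Throughout, $\log$ is to base $2$.

\vspace{0.1in}\noindent\textbf{Theorem: } As $m\to\infty$:
\begin{enumerate}
\item If $K\le(1+o(1))\log\log m$ then $R(m,K)=2-o(1)$. If $K\ge(1+\delta)\log\log m$ for a fixed $\delta>0$, then $R(m,K)\le2-\Omega_\delta(1)$.
\item If $K=\omega(\log\log m)$ and $K=o(\log m)$, then
$$\tfrac{26}{15}-o(1)\le R(m,K)\le\tfrac74+o(1).$$
\item If $K=\omega(\log m)$ then $R(m,K)\le\frac{12}7+o(1)$.
\end{enumerate}

Since $\frac{12}7\approx1.714$ is smaller than $\frac{26}{15}\approx1.733$, there are two thresholds, at $\log\log m$ and at $\log m$ orders. Between them the list grows exponentially, yet the constant $\frac74$ cannot be improved by even one percent.

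The lower bounds use three bidders and simple unweighted graphs.\footnote{Two bidders would not suffice. With two bidders, each item gains at least the average of its two marginal values. If the two graphs have $e$ edges in total, these marginal values sum to at least $2e-\ALG$ over all items, where $\ALG$ is the final welfare. So $\ALG\ge\frac23e$ in every order.} They hold for all orders in the list simultaneously, however ties are broken. The upper bounds hold for any number of bidders and any tie-breaking, already for the average welfare over the list.

The theorem has several consequences. First, the result of \cite{DM} can be derandomized cheaply: there is a deterministic $(\frac74+\epsilon)$-approximation that makes $O(\epsilon^{-2}\log\log m)$ greedy passes. Second, for a single pass in a random order that is independent of the valuations, the entropy needed for a fixed ratio in $(\frac74,2)$ is $\Theta(\log\log\log m)$. For a fixed ratio in $(\frac{12}7,\frac{26}{15})$ it is $\Theta(\log\log m)$. Finally, our analysis gives $\frac{12}7$ for the uniformly random order. We have not tried to optimize this constant, whose role is to exhibit the second threshold.

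The closest work on limited randomness in the order is by Kesselheim, Kleinberg and Niazadeh \cite{KKN}. They showed that constant success probability in the secretary problem with $m$ elements needs an order of entropy $\Theta(\log\log m)$. For online bipartite matching with $n$ offline vertices, $(1\pm o(1))\log\log n$ random bits are necessary and sufficient to beat $2$ \cite{PB,BNW}. Our tools for handling lists of orders come from the study of scrambling permutations. Iterating the Erd\H os--Szekeres theorem and using lexicographic orders are classical there \cite{S}, and the scales $\log\log m$ and $\log m$ both appear in the shattering of triples \cite{JW}. Binary trees of separated sets were used for lower bounds by Gir\~ao, Michel and Tamitegama \cite{GMT}. What is new here are the hard auctions, and an analysis of the greedy algorithm that looks only at triples of items.

We do not determine the exact ratio between the two thresholds, where a gap of $\frac1{60}$ remains. Our lower bounds also say nothing about orders that are chosen after inspecting the valuations. What ratio can be guaranteed with such an order?

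\section{Preliminaries}

Write $v(j|S)=v(S\cup\{j\})-v(S)$. For an order $\sigma$ of $M$, the algorithm is the following.

\subsubsection*{$\mathit{Greedy}(v_1,\ldots,v_n,\sigma)$}
\begin{enumerate}
\item Start with $S_1=\dots=S_n=\emptyset$.
\item For each item $j$, in the order $\sigma$, add $j$ to a bundle $S_i$ for which $v_i(j|S_i)$ is largest.
\item Output $S_1,\ldots,S_n$.
\end{enumerate}

The largest marginal value in step 2 is the \emph{gain} of $j$. The gains sum to the welfare of the output, which we denote by $\ALG(\sigma)$. The optimal welfare is $\OPT$. We write $u\prec j$ if $u$ comes before $j$.

\begin{definition}[vertex cover valuations]
The \emph{vertex cover valuation} of a simple graph $G$ on $M$ assigns to each $S\subseteq M$ the number of edges of $G$ with an endpoint in $S$.
\end{definition}

All valuations below are of this form, and $G_i$ is the graph of bidder $i$. Edges of different graphs are regarded as different edges. An edge of $G_i$ becomes \emph{covered} when one of its endpoints is given to bidder $i$. So the marginal value of $j$ to bidder $i$ is the number of uncovered edges of $G_i$ at $j$. In particular, it is at least the number of neighbours of $j$ in $G_i$ that come after $j$.

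\section{The Approximation Ratio with Few Orders}

\subsection{A Lower Bound: A Warm Up}

We first show that about $\log\log m$ orders are no better than one.

\begin{theorem}\label{two}
Fix an integer $k\ge2$ and let $m$ be large enough. For every list of $K\le(1+\frac1k)\log\log m$ orders there are three vertex cover valuations with $\OPT>0$ such that $\ALG(\sigma)\le(\frac12+\frac5{2k})\OPT$ for every $\sigma$ in the list and every way of breaking ties.
\end{theorem}

The building block is an instance that is hard both for an order and for its reverse.

\begin{claim}\label{chain}
There is an instance with three bidders, items $1,\ldots,k(k+2)$ and at most $3k^3$ edges, in which $\OPT\ge2k^3$, while $\ALG\le k(k+1)(k+2)$ in both the increasing and the decreasing order.
\end{claim}
\begin{proof}
Split the items into consecutive blocks $P_0,\ldots,P_{k+1}$ of size $k$. For $1\le i\le k$, let $H_i$ consist of all edges between $P_i$ and $P_{i-1}\cup P_{i+1}$, together with a perfect matching between $P_{i-1}$ and $P_{i+1}$. Number the bidders modulo $3$ and put $H_i$ in the graph of bidder $i$. The pieces of each bidder are vertex disjoint. There are $2k^3+k^2$ edges, and giving $P_i$ to bidder $i$ covers at least $2k^3$ of them.

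By symmetry it suffices to consider the increasing order. We show by induction that $P_i$ goes to bidder $i+1$ for $0\le i\le k-1$. Let $j\in P_i$ with $i\le k$. Its edges to $P_{i-1}$ in $H_i$ and its edge to $P_{i-2}$ in $H_{i-1}$, where these exist, are already covered. So its marginal values to bidders $i$ and $i-1$ are at most $k$. If $i\le k-1$ then $j$ has $k+1$ neighbours in $H_{i+1}$, all of them later, so it goes to bidder $i+1$ and gains $k+1$. If $i=k$ it gains at most $k$. Items of $P_{k+1}$ have degree $k+1$. Hence no item gains more than $k+1$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{two}}
Partition the list into $k$ classes, each with at least $\lfloor K/k\rfloor$ orders, and take disjoint sets $M_1,\ldots,M_k$ of $\lfloor m/k\rfloor$ items each. At most $K'=(1-k^{-2})\log\log m+1$ orders lie outside class $r$.

By the Erd\H os--Szekeres theorem \cite{ES}, every sequence of $q$ distinct numbers has a monotone subsequence of length at least $\sqrt q$. Number the items and apply this once for each order outside class $r$. We obtain a subset of $M_r$ of size at least $\lfloor m/k\rfloor^{2^{-K'}}$ on which each of these orders is increasing or decreasing. This size tends to infinity with $m$, so we can place a copy of the instance of Claim \ref{chain} on the subset. Do this for every $r$, with the same three bidders, and leave the other items isolated.

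The copies do not interact, and each order in the list is monotone on at least $k-1$ of them. So $\OPT\ge2k^4$, while
$$\ALG(\sigma)\le(k-1)k(k+1)(k+2)+3k^3\le k^4+5k^3.$$
This proves the theorem.

\subsection{The Upper Bounds}

The example above relies on items that always lie between their neighbours. We now show that ruling this out is enough to beat $2$.

\begin{definition}
Let $\beta\le\frac12$. A distribution over orders is \emph{$\beta$-spread} if $\Pr[u\prec j]=\frac12$ and $\Pr[u\prec j\prec u']\le\beta$ for all distinct items $u,j,u'$.
\end{definition}

\begin{theorem}\label{spread}
If $\sigma$ is drawn from a $\beta$-spread distribution, then for all vertex cover valuations and every way of breaking ties,
$$\OPT\le\rho(\beta)\cdot E[\ALG(\sigma)],\qquad\text{where }\ \rho(\beta)=\frac{5-6\beta}{3-4\beta}.$$
\end{theorem}

Note that $\rho(\frac12)=2$, $\rho(\frac14)=\frac74$ and $\rho(\frac16)=\frac{12}7$, and that the uniform distribution is $\frac16$-spread. As in \cite{DM}, we compare the gain of an item with its marginal values to two bidders, its optimal bidder and one competitor, and we count the edges that were covered before it arrived. The new step is inequality \eqref{four}.

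\medskip
\begin{proof}
Fix an optimal allocation, and call the edges that it covers \emph{optimal}. For each optimal edge of $G_i$, choose an endpoint that this allocation gives to bidder $i$ and call it the \emph{owner}. The other endpoint is the \emph{tail}. Let $T_{ji}$ be the set of optimal edges of $G_i$ with tail $j$, and let $w_{ji}=|T_{ji}|$. Then $\sum_{j,i}w_{ji}=\OPT$. Let $i(j)$ maximize $w_{ji}$, and put $W=\sum_jw_{j,i(j)}$.

Given a run of the algorithm, consider the optimal edges that are covered by their earlier endpoint. Let $\Phi$ count those for which this endpoint is the tail, and let $\Psi$ count those for which it is the owner. Then
\begin{equation}\label{three}
\ALG\ge\Phi+\Psi,\qquad \ALG\ge\OPT-\Phi,\qquad \ALG\ge W-\Psi.
\end{equation}
The first inequality counts distinct covered edges. For the second, all edges owned by $j$ lie in one graph, so $j$ gains at least the number of them that their tails have not already covered. For the third, $j$ gains at least the number of edges in $T_{j,i(j)}$ that their owners have not already covered. In both cases we sum over $j$.

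Next we show that
\begin{equation}\label{four}
E[\Phi]\le\tfrac12W+\beta(\OPT-W).
\end{equation}
Fix an item $j$ that is the tail of some edge, and consider only bidders with $w_{ji}>0$. Write $w_i=w_{ji}$, and assume for notation that $i(j)=1$. Let $f_i$ be the fraction of the edges in $T_{ji}$ whose owner comes after $j$. Since $j$ goes to a single bidder, it contributes at most $\max_iw_if_i$ to $\Phi$. Since $w_1\ge w_i$, we have $w_if_i-w_1f_1\le w_i(f_i-f_1)\le w_if_i(1-f_1)$. The last expression is nonnegative, so
$$\max_iw_if_i\le w_1f_1+\sum_{i\ne1}w_if_i(1-f_1).$$
Now $E[f_1]=\frac12$. Also, $E[f_i(1-f_1)]$ is the average of $\Pr[u\prec j\prec u']$ over the owners $u$ in $T_{j1}$ and $u'$ in $T_{ji}$. Each of these probabilities is at most $\beta$ (it is $0$ if $u=u'$). Summing over $j$ gives \eqref{four}.

By \eqref{three}, $W\le2E[\ALG]-E[\Phi]$. The coefficient $\frac12-\beta$ of $W$ in \eqref{four} is nonnegative, so substituting gives
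$$(\tfrac32-\beta)E[\Phi]\le(1-2\beta)E[\ALG]+\beta\,\OPT.$$
Together with $E[\Phi]\ge\OPT-E[\ALG]$, this yields $(3-4\beta)\OPT\le(5-6\beta)E[\ALG]$.
\end{proof}

It remains to find short lists whose uniform distribution is spread. Let $H$ denote the binary entropy function.

\begin{claim}\label{code}
Let $0<\eta<\frac12$ and $d=\lceil\log m\rceil$. If $K$ is even and $(1-H(\eta))K\ge\log(2d(K+1))$, then there is a list of $K$ orders whose uniform distribution is $\frac{1-\eta}2$-spread.
\end{claim}
\begin{proof}
We first choose words $c_1,\ldots,c_d\in\{0,1\}^K$, each with $K/2$ ones, whose pairwise Hamming distances lie in $[\eta K,(1-\eta)K]$. They can be chosen one at a time, by the Gilbert--Varshamov argument: there are at least $2^K/(K+1)$ words with $K/2$ ones, and each chosen word rules out at most $2\cdot2^{H(\eta)K}$ of them.

Identify the items with distinct strings $x\in\{0,1\}^d$. The $t$-th order sorts them lexicographically by $x\oplus(c_1(t),\ldots,c_d(t))$. If $u$ first differs from $j$ in coordinate $a$, then $u\prec j$ exactly when $c_a(t)=u_a$. This has probability $\frac12$.

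Suppose also that $u'$ first differs from $j$ in coordinate $a'$. If $a=a'$ then $u$ and $u'$ are always on the same side of $j$. Otherwise, the event $u\prec j\prec u'$ prescribes the pair $(c_a(t),c_{a'}(t))$. For two words with $K/2$ ones at distance $\Delta$, each pair occurs either $\Delta/2$ or $(K-\Delta)/2$ times. Both numbers are at most $(1-\eta)K/2$.
\end{proof}

\begin{corollary}\label{lists}
Fix $\delta>0$ and $0<\epsilon<\frac12$, and let $m$ be large enough. There are lists of the following lengths for which a uniformly chosen order has the following ratio on all vertex cover valuations:
\begin{enumerate}
\item length at most $(1+\delta)\log\log m$ and ratio at most $2-\Omega_\delta(1)$;
\item length at most $\epsilon^{-2}\log\log m$ and ratio at most $\frac74+\epsilon$;
\item length at most $3\epsilon^{-2}\log m$ and ratio at most $\frac{12}7+\epsilon$.
\end{enumerate}
\end{corollary}
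\begin{proof}
In each part let $K$ be the largest even number allowed. We apply Theorem \ref{spread}, noting that $0<\rho'(\beta)\le2$ for $\beta\le\frac12$.

For the first part, use Claim \ref{code} with $\eta>0$ so small that $(1-H(\eta))(1+\delta)>1$. For the second, use it with $\eta=\frac12-\epsilon$. Then $1-H(\eta)\ge2\epsilon^2$ and $\beta=\frac14+\frac\epsilon2$.

For the third part we sample, as in \cite{KKN}. Take $K/2$ independent uniform orders. By Hoeffding's inequality, a given item lies between two given others in more than a $\frac13+\epsilon$ fraction of them with probability at most $e^{-\epsilon^2K}\le m^{-3}$. So there is a sample in which this happens for no triple. Adding the reverse of each order gives a $(\frac16+\frac\epsilon2)$-spread list.
\end{proof}

\subsection{The Main Result}

\begin{theorem}\label{main}
For every $\epsilon>0$ there is $\gamma>0$ such that the following holds for all large $m$. For every list of $K\le\gamma\log m$ orders there are three vertex cover valuations with $\OPT>0$ such that $\ALG(\sigma)\le(\frac{15}{26}+\epsilon)\OPT$ for every $\sigma$ in the list and every way of breaking ties.
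\end{theorem}

With this many orders we can no longer find a large set on which they are all monotone. Instead we find a binary tree that every order traverses depth first, with its own choice of the first child at each node. On this tree we build an instance that is hard for every traversal. Most of the edges that an item owns are spread over many levels of the tree, so about half of those edges lead to earlier items. In contrast, its edges for each competing bidder cross a single level, so they lead either all to earlier items or all to later ones.

\medskip
\begin{proof}
We use two integer parameters, $N$ and $h$. We first fix $N$ and then take $h$ large. All $o(\cdot)$ terms refer to $h\to\infty$ with $N$ fixed, and are uniform over orders and over ways of breaking ties.

\paragraph{The tree.} A \emph{leaf} is a string $z\in\{0,1\}^{2h}$. Suppose that the leaves are assigned disjoint sets of items $X_z$, called \emph{clusters}. For a shorter string $p$, let $X_p$ be the union of the clusters whose leaves start with $p$. An order \emph{respects} the clusters if, for every $p$ of length less than $2h$, one of $X_{p0}$ and $X_{p1}$ comes entirely before the other. The proofs of the four claims in this subsection are given after the proof of the theorem.

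\begin{claim}\label{tree}
Let $K\ge1$ and $m\ge s\cdot2^{2hK}$. For any $K$ orders there are clusters of size $s$ that all of these orders respect.
\end{claim}

We will construct an instance on clusters of a size $s=s(N,h)$ that is hard for every order that respects them. All other items are isolated. Since $N$ and $h$ will depend only on $\epsilon$, the theorem follows with $\gamma=\frac1{4h}$ and $m\ge s^2$.

\paragraph{The instance.} Split the levels of the tree into $A=\{1,\ldots,h\}$ and $B=\{h+1,\ldots,2h\}$, and let $z^\ell$ denote $z$ with bit $\ell$ flipped. The bidders are the elements of $\mathbb Z_3$. The cluster $X_z$ consists of one \emph{group} of $L=11Nh$ items for every tuple
$$(z,t,c,\tau,a,b),\qquad t\in\{0,\ldots,N\},\quad c\in\mathbb Z_3,\quad\tau\in\{U,V\},\quad a\in A,\quad b\in B.$$
We call $t$ the \emph{layer}, $c$ the \emph{colour}, $\tau$ the \emph{type}, and $a,b$ the \emph{indices} of these items. Thus $s=6(N+1)h^2L$. Let $Q$ be the number of items of one type in one layer.

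For each group $(z,t,c,\tau,a,b)$ with $t<N$, and each row of the following table that matches $\tau$, join the group to every target group by a regular bipartite graph of the listed degree. A star ranges over all values of that index.
$$
\begin{array}{c|c|l|c|c}
\text{row}&\tau&\text{target groups}&\text{degree}&\text{units}\\\hline
1&U&(z^a,\ t+1,\ c+1,\ U,\ *,\ *)&4N&4N\\
2&U&(z^a,\ t+1,\ c+1,\ V,\ *,\ *)&2N+9&2N+9\\
3&V&(z^a,\ t+1,\ c+1,\ U,\ *,\ *)&4&4\\
4&V&(z^a,\ t+1,\ c+1,\ V,\ *,\ *)&2N+3&2N+3\\
5&V&(z^a,\ t+1,\ c+1,\ V,\ a,\ *)&Nh&N\\
6&U&(z^b,\ t+1,\ c+2,\ U,\ a,\ *)&(4N+6)h&4N+6
\end{array}
$$
The total degree between two groups is at most $L$, and $K_{L,L}$ is a union of $L$ disjoint perfect matchings. So this can be done without parallel edges.

The endpoint of an edge in layer $t+1$ is its \emph{owner}, and the endpoint in layer $t$ is its \emph{tail}. Each edge is placed in the graph of the bidder given by the colour of its owner. From now on we count edges and values in \emph{units} of $h^2$. The last column gives the number of units of the row at each of its tails, which is also the number at each of its owners.

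For an item of colour $c$, call $c$ its \emph{own} bidder, $c+1$ its \emph{first} bidder and $c+2$ its \emph{second} bidder. Consider an item of the group $(z,t,c,\tau,a,b)$. Its edges for its first bidder are those of rows 1--5 of which it is the tail, and they all lead to $X_{z^a}$. Its edges for its second bidder are those of row 6 of which it is the tail, and they all lead to $X_{z^b}$. Its edges for its own bidder are the edges that it owns. For $t\ge1$ these are:
\begin{itemize}
\item[(O1)] From rows 1--4: $4N+4$ units if $\tau=U$, and $4N+12$ units if $\tau=V$. They are divided evenly among the clusters $X_{z^{a'}}$, $a'\in A$. The tails in $X_{z^{a'}}$ have first index $a'$.
\item[(O2)] From row 5, if $\tau=V$: $N$ units. The tails lie in $X_{z^a}$ and have first index $a$.
\item[(O3)] From row 6, if $\tau=U$: $4N+6$ units, divided evenly among the clusters $X_{z^{b'}}$, $b'\in B$. The tails in $X_{z^{b'}}$ have type $U$ and indices $a,b'$.
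\end{itemize}
So such an item owns $8N+10$ units if its type is $U$, and $5N+12$ units if its type is $V$. Giving every item to its own bidder covers all edges, and hence
\begin{equation}\label{opt}
\OPT=N(13N+22)\,Q.
\end{equation}

\paragraph{The run of the algorithm.} Fix an order that respects the clusters. Say that $z$ is \emph{early} at level $\ell$ if $X_z$ comes before $X_{z^\ell}$, and \emph{late} otherwise. Exactly one of $z$ and $z^\ell$ is early at $\ell$. Whether $z$ is early at $\ell$ depends only on its first $\ell$ bits. This has two consequences:
\begin{itemize}
\item[(F1)] For $a\in A$ and $b\in B$, the leaf $z^b$ is early at $a$ if and only if $z$ is.
\item[(F2)] For a uniformly random leaf, the events of being early at the $2h$ levels are independent and have probability $\frac12$ each.
\end{itemize}
Call a leaf \emph{balanced} if, in each of $A$ and $B$, the number of levels at which it is early is within $h^{2/3}$ of $h/2$. We say that \emph{almost all} items of a set have a property if all but $o(Q)$ of them do. By (F2) and Chebyshev's inequality, almost all items have balanced leaves.

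An item of the group $(z,t,c,\tau,a,b)$ is in one of three states, each with a \emph{designated} bidder:
\begin{itemize}
\item State 1: $z$ is early at $a$. The first bidder is designated.
\item State 2: $\tau=U$, and $z$ is late at $a$ and early at $b$. The second bidder is designated.
\item State 3: all other cases. The own bidder is designated.
\end{itemize}
The next table lists the fraction of the items of each type in a layer that are in each state, as given by (F2). It also lists the bounds that we will prove on the marginal values of an item when it arrives. The entry of the designated bidder is boxed, and it exceeds the other two by at least $\frac12$.
$$
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c|c|c}
\text{type}&\text{state}&\text{fraction}&\text{own}&\text{first}&\text{second}\\\hline
U&1&1/2&6N+8&\boxed{6N+9}&4N+6\\
U&2&1/4&4N+5&4N+4.5&\boxed{4N+6}\\
U&3&1/4&\boxed{4N+5}&4N+4.5&2N+3\\
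V&1&1/2&3N+6&\boxed{3N+7}&0\\
V&3&1/2&\boxed{2N+6}&2N+4.5&0
\end{array}
$$

\begin{claim}\label{floor}
Consider an item with a balanced leaf that is in state 1 or 2 and in a layer $t<N$, or in state 3 and in a layer $t>0$. Its marginal value to its designated bidder is at least the boxed entry minus $o(1)$.
\end{claim}

\begin{claim}\label{rivals}
Let $t<N$. Suppose that almost all state 3 items of layer $t+1$ go to their own bidders. Then for almost all items of layer $t$, the marginal values to the first and second bidders are at most the table entries plus $o(1)$.
\end{claim}

\begin{claim}\label{own}
Let $t>0$. Suppose that almost all state 1 and state 2 items of layer $t-1$ go to their designated bidders. Then for almost all items of layer $t$, the marginal value to the own bidder is at most the table entry plus $o(1)$.
\end{claim}

We combine these claims in two inductions of $N$ steps each. The first goes down the layers and shows that almost all state 3 items of layers $N,\ldots,1$ go to their own bidders. In layer $N$ the other two bidders have marginal value $0$, so Claim \ref{floor} suffices. The step from layer $t+1$ to layer $t$ follows from Claims \ref{floor} and \ref{rivals}. As a result, the conclusion of Claim \ref{rivals} holds in all layers $0,\ldots,N-1$.

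The second induction goes up and shows that almost all state 1 and state 2 items of layers $0,\ldots,N-1$ go to their designated bidders. In layer $0$ the own bidder has marginal value $0$, so Claims \ref{floor} and \ref{rivals} suffice. The step from layer $t-1$ to layer $t$ uses these two claims and Claim \ref{own}. As a result, the conclusion of Claim \ref{own} holds in all layers $1,\ldots,N$.

Thus almost all items of layers $1,\ldots,N-1$ gain at most their boxed entry plus $o(1)$. The boxed entries average to $5N+7.25$ for type $U$ and to $2.5N+6.5$ for type $V$. For the exceptional items, and for layers $0$ and $N$, we bound the gain by the largest degree. This is at most $8N+10$ for type $U$ and at most $5N+12$ for type $V$. Hence, for $h$ large enough,
$$\ALG\le\big((N-1)(7.5N+14)+2(13N+22)\big)\,Q.$$
By \eqref{opt}, $\ALG/\OPT\le\frac{15}{26}+O(\frac1N)$. It remains to choose $N$ large in terms of $\epsilon$.
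\end{proof}

Our lower bounds extend from short lists to distributions of low entropy. Together with Corollary \ref{lists}, this gives the entropy bounds stated in the introduction.

\begin{corollary}
Let the order be drawn from a distribution of entropy $\mathcal H$ that does not depend on the valuations. If $\mathcal H=o(\log\log\log m)$, then the worst-case ratio of the greedy algorithm on vertex cover valuations is $2-o(1)$. If $\mathcal H=o(\log\log m)$, then it is at least $\frac{26}{15}-o(1)$.
\end{corollary}
\begin{proof}
At most $K$ orders have probability at least $1/K$. The others have total probability at most $\mathcal H/\log K$, and on them $\ALG\le\OPT$. Apply Theorem \ref{two} to the likely orders with $K=\lfloor\log\log m\rfloor$, or Theorem \ref{main} with $K=\lfloor\sqrt{\log m}\rfloor$.
\end{proof}

\subsubsection*{Proof of Claim \ref{tree}}
This is a standard halving argument (compare \cite{GMT} and the semitone sequences of \cite{KKN}). We show that any set of $2^Kq$ items contains two sets of size $q$ such that, in each of the $K$ orders, one comes entirely before the other. Applying this recursively to depth $2h$ proves the claim.

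Split the set into its two halves according to the first order. Now suppose that we have two sets of size $2r$, and consider the next order. Scan it until $r$ items of one of the sets have appeared. Keep these, and keep $r$ items of the other set that have not yet appeared. The new sets are separated in this order, and remain separated in the previous ones. After $K$ orders both sets have size $q$.

\subsubsection*{Proof of Claim \ref{floor}}
We count edges to later items. In state 1, all edges for the first bidder lead to the later cluster $X_{z^a}$. They amount to $6N+9$ units for type $U$ and $3N+7$ units for type $V$. In state 2, all $4N+6$ units for the second bidder lead to the later cluster $X_{z^b}$. In state 3, since $z$ is balanced, a $\frac12\pm o(1)$ fraction of the edges in (O1) and (O3) lead to later clusters. These amount to $4N+5\pm o(1)$ units for type $U$ and $2N+6\pm o(1)$ units for type $V$.

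\subsubsection*{Proof of Claim \ref{rivals}}
We use the following observation here and in the next proof.
\begin{itemize}
\item[$(*)$] If $Y$ is a set of $o(Q)$ items, then almost all items have only $o(1)$ units of edges to $Y$.
\end{itemize}
Indeed, let $|Y|\le\theta Q$ with $\theta\to0$. Every item has $O(N)$ units of edges, so $O(N\theta Q)$ units touch $Y$. Hence only $O(N\sqrt\theta\,Q)$ items have more than $\sqrt\theta$ units to $Y$.

Let $Y$ consist of the items of layer $t+1$ that have an unbalanced leaf, or are in state 3 and do not go to their own bidders. By $(*)$, it suffices to consider an item $j$ of a group $(z,t,c,\tau,a,b)$ that has $o(1)$ units to $Y$. The leaf $z^a$ must then be balanced, since otherwise all edges of $j$ for its first bidder would lead to $Y$. If $\tau=U$ then $z^b$ is balanced for the same reason.

\emph{The first bidder.} In state 1 the table entry is the degree of $j$. In the other states $z$ is late at $a$, so $X_{z^a}$ has already been allocated. Since $z^a$ is balanced, a $\frac14\pm o(1)$ fraction of the target groups in rows 1 and 3 are in state 3. So are a $\frac12\pm o(1)$ fraction of the target groups in rows 2 and 4. Within a row, $j$ has equally many edges to each target group. An edge to an owner in state 3 is already covered unless this owner is in $Y$. So, up to $o(1)$, the marginal value is at most
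\begin{align*}
\tfrac34\cdot4N+\tfrac12(2N+9)&=4N+4.5&&\text{for type }U,\\
\tfrac34\cdot4+\tfrac12(2N+3)+N&=2N+4.5&&\text{for type }V.
\end{align*}

\emph{The second bidder.} The table entry is the degree of $j$, except for type $U$ in state 3. In that case $z$ is late at both $a$ and $b$. So $X_{z^b}$ has already been allocated, and $z^b$ is late at $a$ by (F1). The target group with indices $a,b'$ in row 6 is therefore in state 3 exactly when $z^b$ is late at $b'$. This holds for a $\frac12\pm o(1)$ fraction of the $b'\in B$. Hence at most $2N+3+o(1)$ units are uncovered.

\subsubsection*{Proof of Claim \ref{own}}
Let $Y$ consist of the state 1 and state 2 items of layer $t-1$ that do not go to their designated bidders. By $(*)$, it suffices to consider an item $j$ of a group $(z,t,c,\tau,a,b)$ that has a balanced leaf and $o(1)$ units to $Y$. We ignore these $o(1)$ units.

Consider an edge in (O1) or (O2) whose tail comes before $j$, and let $a'$ be the first index of the tail. The leaf of the tail is $z^{a'}$, and it is early at $a'$. So the tail is in state 1, went to its first bidder, and covered the edge. Therefore (O1) contributes at most $2N+2+o(1)$ units for type $U$ and at most $2N+6+o(1)$ units for type $V$. Likewise, (O2) contributes $N$ units if $z$ is early at $a$, and nothing otherwise. For type $V$ this gives the entries $3N+6$ and $2N+6$.

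For type $U$ it remains to consider (O3). In state 1 it contributes at most its full $4N+6$ units, for a total of $6N+8+o(1)$. In states 2 and 3 the leaf $z$ is late at $a$. A tail that comes before $j$ has type $U$ and indices $a,b'$ for some $b'\in B$. Its leaf $z^{b'}$ is early at $b'$, and is late at $a$ by (F1). So the tail is in state 2, went to its second bidder, and covered the edge. Hence (O3) contributes at most $2N+3+o(1)$ units, for a total of $4N+5+o(1)$.

\end{document}
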